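\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\mix}{\curvearrowleft}
\newcommand{\fb}{\check{@}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\KK}{\mathbb K}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cred}{\operatorname{cr}}
\newcommand{\rem}{\medskip\noindent{\bf Remark}: }

\begin{document}

\title[Controller Order in Multiplicative Dynamic Feedback]{Controller Order and Undecidability in Multiplicative Dynamic Feedback Equivalence}
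\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiplicative dynamic output feedback is a group action on Chen--Fliess series. This paper asks whether two finite-dimensional systems in the same orbit are related by a finite-dimensional controller. They are if the plant has one output or, more generally, if its decoupling matrix has full row rank over the shuffle algebra. The sum of the two state dimensions is then a sufficient order, even without a relative degree. With two outputs the answer is negative. Two explicit four-state systems are related by a locally convergent Chen--Fliess controller and by no Chen--Fliess controller of finite order. With one input and six outputs, one fixed polynomial plant, singular at its initial state, simulates a universal counter machine. For polynomial models of the same state dimension, the least order of a matching controller can be infinite, it has no computable bound when finite, and membership in the orbit is undecidable. The six-output results persist for controllers given by arbitrary power series in their state and the measurement.

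\medskip
\noindent{\tiny{\bf Key words}: Chen--Fliess series; feedback equivalence; model matching; Lie rank; shuffle algebra; undecidability.}

\smallskip
\noindent{\tiny{\bf MSC2020}: 93C10 (primary), 93B52 (primary), 93B15 (secondary), 16T05 (secondary), 03D35 (secondary)}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article concerns the orbits of multiplicative dynamic output feedback. A plant $y=F_c[u]$ is placed in a loop $u=v\,F_d[y]$ with a controller $F_d$, both being Chen--Fliess series. Ebrahimi-Fard and Venkatesh \cite{EV}, building on \cite{GE}, computed the closed-loop series $c\fb d$ and proved that $\fb$ is a group action. They also showed that class and relative degree are invariants in the single-input single-output case. This places the interconnection in Brockett's programme of classifying systems under a feedback group \cite{Br}.

\smallskip

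The group consists of formal series, and most of its elements have no finite-dimensional realization. Its meaning for control therefore depends on two questions. If a finite-dimensional plant $c$ and a finite-dimensional model $e$ lie in one orbit, does a finite-dimensional controller carry $c$ to $e$? And can one tell from $c$ and $e$ whether they lie in one orbit? For scalar linear systems under additive feedback both answers are immediate, since the controller is a rational expression in the two transfer functions.

\smallskip

On the side of \emph{systems theory}, the following is proved.
\begin{enumerate}[(i)]
\item Suppose that the plant has one output, or that its decoupling matrix has full row rank over the shuffle algebra. If $c$ and $e$ lie in one orbit and have realizations of dimensions $n$ and $n'$, then a controller of order at most $n+n'$ exists (Theorem~\ref{th:one}). No relative degree is assumed.

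\medskip
\item This fails with two outputs. Two single-input systems with four states each are related by a locally convergent series $d$, and by no series $d$ of finite order (Theorem~\ref{th:two}).

\medskip
\item Every two-counter machine is simulated by a polynomial plant with one input and six outputs. The input of the machine is encoded in the model. A controller exists exactly when the machine does not reject, and its order $k$ satisfies $\binom{k+5}{5}\ge T$, where $T$ is the number of configurations visited (Theorem~\ref{th:six}). Controllers may here be nonlinear in $y$ and have direct feedthrough.

\medskip
\item Consequently one fixed plant has an undecidable orbit. Within that orbit, the existence of a finite-dimensional controller is undecidable, and the least finite order has no computable bound (Corollary~\ref{co:undec}).
\end{enumerate}
The plants in (ii)--(iv) are singular at the initial state, and controllers are always given by power series at that state.

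\smallskip

On the side of \emph{algebra}, two tools are developed.
\begin{enumerate}[(i)]
\item For an accessible plant, the algebra of all signals that controllers can produce is expanded over its subalgebra of state functions (Theorem~\ref{th:split}). This gives lower bounds valid for every controller, including those that remember more than the plant state.

\medskip
\item For suitable plants, the monomials in that subalgebra are governed by a game that simulates a counter machine (Section~\ref{sec:game}).
\end{enumerate}

\smallskip

Nonlinear model matching is usually studied under regularity assumptions, with a finite-dimensional compensator built into the problem statement; see \cite{DI,Hu}. The invariant spaces used below are an algebraic form of conditioned invariance \cite{IKGM}. Megretski \cite{Me} found a linear decentralized $H^\infty$ matching problem whose optimum is not rational, whereas (ii) concerns the solvability of an exact equation. Clemente \cite{Cl} proved that \emph{equality} of the Chen--Fliess series of polynomial systems is decidable, which contrasts with (iv). For undecidability of stability of polynomial vector fields, see \cite{Kor}.

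Two devices are borrowed. Verifying a claimed zero test on a side branch is standard in logic and in counter games \cite{LMSS,AAH}, and the game below is close to the one-counter energy games of \cite{AAH}. The reduction to six outputs adapts the construction of Burch \cite{Bu} and Kohn \cite{Ko}, which encodes many generators of an ideal in three.

\smallskip

Section~\ref{sec:match} sets up the matching equation and proves the splitting theorem. Sections~\ref{sec:one} and~\ref{sec:two} prove (i) and (ii). Section~\ref{sec:game} describes the game, and Section~\ref{sec:six} proves (iii) and (iv).

\subsection{Preliminaries: Formal Power Series and Realizations}

Let $X=\{x_0,\dots,x_m\}$, with empty word $\one$. For free Lie algebras and the Poincar\'e--Birkhoff--Witt (PBW) theorem see \cite{Re93}. Items (3) and (4) are taken from \cite{EV}.

\begin{enumerate}
\item The space $\cS=\re\langle\langle X\rangle\rangle$ is the dual of $U=\re\langle X\rangle$. A series $a$ is \emph{proper} if $a(\one)=0$. Under the shuffle product $\cS$ is an integral domain, as is its complexification. Juxtaposition of series denotes the shuffle product. Catenation occurs only in products of letters or Lie polynomials, and in expressions $x_i(a)$. Convergence in $\cS$ means that every coefficient is eventually constant. A series is \emph{locally convergent} if $|a(\eta)|\le C^{|\eta|+1}|\eta|!$ for some $C$.

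\medskip
\item The left shifts $\partial_i=x_i^{-1}$, given by $(\partial_ia)(\eta)=a(x_i\eta)$, are derivations of $\cS$. So is the right shift $(R_La)(\eta)=a(\eta L)$ by a Lie polynomial $L$.

\medskip
\item For $y\in\cS^q$ and a series $d$ over $X'=\{x_0',\dots,x_q'\}$, the composition product is determined by
\begin{equation}\label{eq:comp}
 d\circ y=d(\one)+x_0\Big(\sum_j y_j\,\big(x_j'^{-1}(d)\circ y\big)\Big),\qquad y_0:=1 .
\end{equation}
The map $d\mapsto d\circ y$ is a continuous morphism of shuffle algebras.

\medskip
\item For $\gamma\in\cS^m$, the map $a\mapsto a\mix\gamma$ is a continuous shuffle endomorphism. It preserves constant terms and is determined by
\begin{equation}\label{eq:mix}
\partial_0(a\mix\gamma)=(\partial_0a)\mix\gamma,\qquad
\partial_i(a\mix\gamma)=\gamma_i\,\big((\partial_ia)\mix\gamma\big)\quad(i\ge1).
\end{equation}
It is bijective if $\gamma$ is \emph{purely improper}, that is, if all $\gamma_i(\one)\neq0$. Moreover $d\circ(y\mix\gamma)=(d\circ y)\mix\gamma$. For purely improper $d$, the series $c\fb d$ is the unique solution $e$ of $e=c\mix(d\circ e)$.

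\medskip
\item A \emph{realization} of dimension $n$ is a system
\[
\dot z=g_0(z)+\sum_{i=1}^m g_i(z)u_i,\qquad z(0)=0,\qquad y=h(z),
\]
with coefficients in $\re[[z_1,\dots,z_n]]$. It defines a continuous algebra morphism $\iota:\re[[z]]\to\cS$ by $\iota(F)(\one)=F(0)$ and $\partial_i\iota(F)=\iota(g_iF)$. It realizes $c=\iota(h)$. It is \emph{accessible} if the Lie algebra generated by the $g_i$ spans $\re^n$ at $0$.

\medskip
\item The \emph{order} of a vector of series $d$ is its Lie rank. This is the rank of the matrix $(d_i(\eta L))$, with rows indexed by pairs $(i,\eta)$ and columns by Lie polynomials $L$. It equals the least dimension of a realization of $d$ \cite{Fl,Re86}.
\end{enumerate}

\section{Controllers and the Matching Equation}\label{sec:match}

\subsection{Two Kinds of Controllers}

A \emph{series controller} is a purely improper series $d$, acting by $\mathsf K[y]=d\circ y$. A \emph{state space controller of order $k$} is a system
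\[
\dot\xi=A(\xi,y),\qquad \xi(0)=0\in\re^k,\qquad \mathsf K[y]=B(\xi,y),
\]
where $A$ and $B$ are arbitrary formal power series. It acts on proper $y\in\cS^q$, the state $\xi\in\cS^k$ being the unique solution of $\xi=x_0(A(\xi,y))$. A series controller of order $k$ is the special case in which $A$ is affine in $y$ and $B$ does not depend on $y$. By \eqref{eq:mix}, both kinds satisfy $\mathsf K[y\mix\gamma]=\mathsf K[y]\mix\gamma$.

A controller \emph{matches} $c$ to $e$ if $e=c\mix\mathsf K[e]$. For a series controller this says that $c\fb d=e$.

\begin{lemma}\label{le:gain}
Let $m=1$ and let $(g_0,g_1,h)$ realize a proper series $c$ whose first component is $x_0x_0x_1$ or $x_1\shuffle x_1\shuffle x_1$. Let $w\in\re[[z]]$ with $w(0)=0$, and let $(g_0,(1+w)g_1,h)$ realize $e$. Then $\mathsf K$ matches $c$ to $e$ if and only if $\mathsf K[c]=1+\iota(w)$.
\end{lemma}

\begin{proof}
Let $\iota'$ belong to the second realization and put $\gamma=\iota'(1+w)$. The maps $F\mapsto\iota'(F)$ and $F\mapsto\iota(F)\mix\gamma$ obey the same recursion, so they agree. Hence $e=c\mix\gamma$ and $\gamma=(1+\iota(w))\mix\gamma$.

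The first component of $c\mix\gamma'$ is $x_0x_0x_1(\gamma')$ or the shuffle cube of $x_1(\gamma')$. In both cases it determines the real series $\gamma'$. Matching is therefore equivalent to $\mathsf K[e]=\gamma$. Since $\mathsf K[e]=\mathsf K[c]\mix\gamma$ and $\gamma(\one)=1$, the claim follows.
\end{proof}

\subsection{The Algebra of Controller Outputs}

Let $y=(y_j)$ be a family in $\cS$ with $y_0=1$. It may be finite, or countable with $y_j\to0$. In both cases \eqref{eq:comp} defines a continuous shuffle morphism $d\mapsto d\circ y$. Its image is denoted by $\cC$.

\begin{definition}
A subspace $\cB\subseteq\cS$ is \emph{invariant} if $\partial_i\cB=0$ for $i\ge1$ and every $a\in\cB$ satisfies $\partial_0a=\sum_jy_ja_j$ for some $a_j\in\cB$.
\end{definition}

\begin{lemma}\label{le:largest}
Suppose that series $a_\eta$, indexed by the words over $X'$, satisfy $\partial_ia_\eta=0$ for $i\geq 1$ and $\partial_0a_\eta=\sum_jy_ja_{\eta x_j'}$. Then $a_\one=d\circ y$, where $d(\eta)=a_\eta(\one)$. In particular, $\cC$ is the largest invariant subspace.
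\end{lemma}

\begin{proof}
The families $a_\eta$ and $\eta^{-1}(d)\circ y$ both satisfy the recursion \eqref{eq:comp}. It determines their coefficients by induction on word length. Every element of an invariant subspace is the first member of such a family, and $\cC$ is invariant by \eqref{eq:comp}.
\end{proof}

Fix an accessible realization. Let $\mathfrak k$ be the Lie algebra of those Lie polynomials whose vector field vanishes at $0$. Choose Lie polynomials $L_1,\dots,L_n$ whose fields equal $\partial/\partial z_1,\dots,\partial/\partial z_n$ at $0$. Every $\iota(F)$ vanishes on $U\mathfrak k$. By PBW, the ordered products $L^\beta$ form a basis of $U/U\mathfrak k$. Moreover, $\iota(F)(L^\beta)$ is $\partial^\beta F(0)$ plus a combination of derivatives of lower order. Hence, as in \cite{Fl,Re86}, $\iota$ identifies $\re[[z]]$ with
\[
\cO=\{a\in\cS: R_ka=0\text{ for all }k\in\mathfrak k\}.
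\]
For accessible realizations the symbol $\iota$ is dropped from now on.

\begin{theorem}[Splitting]\label{th:split}
Let the realization be accessible, let all $y_j$ lie in $\cO$, and put $\cA=\cC\cap\cO$. There is an at most countable family $\phi=(\phi_i)$ of proper elements of $\cC$ with the following properties.
\begin{enumerate}[(i)]
\item Substitution maps the ring $\re[[z,\phi]]$ of all formal sums of monomials homeomorphically onto a closed subalgebra of $\cS$. This subalgebra is stable under all $\partial_i$.
\item Every element of $\cC$ has the form $\sum_\nu a_\nu\phi^\nu$ with $a_\nu\in\cA$.
\item $\cA$ is invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U'=\re\langle X'\rangle$ and define $\Phi:U\to U'$ by $(d\circ y)(P)=d(\Phi P)$. It is a coalgebra morphism with $\Phi\one=\one$, so it sends Lie polynomials to Lie polynomials. For $k\in\mathfrak k$,
\begin{equation}\label{eq:right}
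R_k(d\circ y)=(R_{\Phi k}d)\circ y .
\end{equation}
Indeed, $R_ky_j=0$, and left and right shifts commute. So both sides, viewed as a function $\Gamma$ of $d$, satisfy
\[
\Gamma(d)=d(\Phi k)+x_0\Big(\sum_jy_j\,\Gamma\big(x_j'^{-1}(d)\big)\Big),
\]
and this recursion has only one solution. Thus $\Phi(Pk)=\Phi(P)\Phi(k)$, and $\mathfrak h=\Phi(\mathfrak k)$ is a Lie algebra.

Choose $k_i\in\mathfrak k$ such that the $\Phi k_i$ form a basis of $\mathfrak h$. Extend this to an ordered basis of the free Lie algebra on $X'$ in which the $\Phi k_i$ come last. The basis dual to the PBW basis consists, up to factorials, of shuffle monomials in the duals of the Lie basis elements. Let $\varphi_i$ be the dual of $\Phi k_i$, and put $\phi_i=\varphi_i\circ y$. Every $d$ can be written as $\sum_\nu d_\nu\varphi^\nu$ with $d_\nu$ vanishing on $U'\mathfrak h$. By \eqref{eq:right}, $d_\nu\circ y\in\cO$. This proves (ii).

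Each $\Phi P$ involves finitely many PBW elements. Hence a given word occurs in only finitely many $z^\beta\phi^\nu$, and substitution is defined and continuous. One has $\phi_i(k_l)=\delta_{il}$ and $z_j(k_l)=0$. Replace $L_j$ by the finite sum $L_j-\sum_i\phi_i(L_j)k_i$. Then the Lie polynomials $L_j,k_i$ are dual to the series $z_j,\phi_i$.

Let $F\ne0$ be a formal sum, and take one of its monomials of least degree $r$. Evaluate the image of $F$ on the product of the $r$ corresponding Lie polynomials. A shuffle product of more than $r$ proper series vanishes there, and so does every other monomial of degree $r$. The value is therefore a positive multiple of the chosen coefficient, so substitution is injective.

Being continuous and injective, substitution is the transpose of a surjective linear map defined on $U$. It is thus a homeomorphism onto the annihilator of the kernel of that map, which is closed. This closed subalgebra contains $\partial_lz_j$ for every $l$. By (ii) and the invariance of $\cC$, it also contains $\partial_l\phi_i$. So it is stable under $\partial_l$, and (i) follows.

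For (iii), let $a\in\cA$ and write $\partial_0a=\sum_jy_ja_j$ with $a_j\in\cC$. Both $\partial_0a$ and the $y_j$ lie in $\cO$. Setting $\phi=0$ replaces each $a_j$ by an element of $\cA$.
\end{proof}

\section{Plants with a Decoupling Matrix of Full Rank}\label{sec:one}

The \emph{class} $r_j$ of an output $c_j$ is the least $r$ such that $\partial_i\partial_0^{r-1}c_j\neq0$ for some $i\ge1$. If all classes are finite, the \emph{decoupling matrix} of $c$ is the $q\times m$ matrix $b_{ji}=\partial_i\partial_0^{r_j-1}c_j$. Its rank is taken over the fraction field of $\cS$. Full row rank is weaker than the existence of a relative degree, since all the constant terms may vanish.

\begin{theorem}\label{th:one}
Let $c,e\in\cS^q$ have realizations of dimensions $n$ and $n'$. Suppose that $q=1$, or that the decoupling matrix of $c$ has rank $q$. If $e=c\fb d$ for some $d$, then this holds for some $d$ of order at most $n+n'$. Such a series is obtained from any solution by setting $d_i=1$ whenever $x_i$ does not occur in $c$.
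\end{theorem}

\begin{proof}
The stated change does not affect $c\mix(d\circ e)$, so assume that it has been made. If $q=1$ and the class is infinite, then $d$ is now constant. In every other case the decoupling matrix has rank $q$.

Put $\gamma=d\circ e$, and form $\cC$ from the outputs $e$. Let $(g_i,h)$ and $(g_i',h')$ be the two realizations, in variables $z$ and $z'$. Define a continuous morphism $\theta:\re[[z,z']]\to\cS$ by $\theta(z)=\iota(z)\mix\gamma$ and $\theta(z')=\iota'(z')$. With $\gamma_0=1$,
\begin{equation}\label{eq:theta}
\theta(h)=e=\theta(h'),\qquad \partial_i\theta(F)=\gamma_i\,\theta(g_iF)+\theta(g_i'F).
\end{equation}
Let $\KK$ be the fraction field of the image of $\theta$, and let $I=\{i:\gamma_i\in\KK\}$.

Call a derivation $D$ of the fraction field of $\cS$ \emph{tangent} if $D\KK\subseteq\KK$ and
\[
D\theta(F)=\sum_\zeta\theta(\partial F/\partial\zeta)\,D\theta(\zeta),
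\]
where $\zeta$ runs through $z$ and $z'$. Tangent derivations are closed under brackets and $\KK$-linear combinations. Their restrictions to $\KK$ span a $\KK$-space of dimension at most $n+n'$. By \eqref{eq:theta}, $\partial_i$ is tangent for $i\in I$.

\medskip
\emph{Step 1: there are tangent derivations $A_0,\dots,A_q$ with $A_k(f\circ e)=x_k'^{-1}(f)\circ e$ for all $f$.} This is the construction of noninteracting control \cite[Ch.~5]{Is}, carried out over $\KK$. By \eqref{eq:mix}, $e$ has the same classes as $c$, and its decoupling matrix has entries $\gamma_i\,(b_{ji}\mix\gamma)$. These entries and the $b_{ji}\mix\gamma$ lie in $\KK$. Hence every nonzero column has its index in $I$. So there are $\KK$-combinations $G_k$ of the $\partial_i$, $i\in I\setminus\{0\}$, with $G_k\partial_0^{r_j-1}e_j=\delta_{jk}$. Put
\[
D=\partial_0-\sum_{j=1}^q(\partial_0^{r_j}e_j)\,G_j,\qquad G_{k,0}=G_k,\qquad G_{k,l+1}=[G_{k,l},D].
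\]
The derivation $D$ sends $\partial_0^se_j$ to $\partial_0^{s+1}e_j$ for $s<r_j-1$, and to zero for $s=r_j-1$. Induction on $l$ gives $G_{k,l}\partial_0^se_j=\delta_{jk}\delta_{l+s,r_k-1}$ for $s<r_j$. Each $G_k$ kills $\cC$. If $G_{k,l}$ kills $\cC$, then by \eqref{eq:comp}
\[
G_{k,l+1}(f\circ e)=\sum_{j=1}^q(G_{k,l}e_j)\,\big(x_j'^{-1}(f)\circ e\big).
\]
Thus $A_k=G_{k,r_k}$ and $A_0=\partial_0-\sum_{k\ge1}e_kA_k$ have the required property.

\medskip
\emph{Step 2: every $\gamma_i$ lies in $\KK$.} The algebra $\KK\cap\cC$ is stable under the $A_k$. Call a formal vector field $g$ in the variables $z$ \emph{silent} if there is a derivation $\hat g$ of $\KK$ that kills $\KK\cap\cC$ and satisfies $\hat g\,\theta(F)=\theta(gF)$. Such a derivation kills $e=\theta(h')$.

If $i\notin I$, then $1$ and $\gamma_i$ are independent over $\KK$. By \eqref{eq:theta}, the restriction of $\partial_i$ to $\KK$ then splits as $\gamma_i\hat g_i+\hat g_i'$, with two derivations of $\KK$. Since $\partial_i\cC=0$, the field $g_i$ is silent.

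If $g$ is silent, then so is $[g,g_i]$ for every $i$. For $i\notin I$, use $[\hat g,\hat g_i]$. For $i\in I$, one has $\hat g\gamma_i=0$, so $\gamma_i^{-1}[\hat g,\partial_i]$ corresponds to $[g,g_i]$. This derivation kills each $a\in\KK\cap\cC$, because $\partial_ia=0$ for $i\ge1$ and $\partial_0a=\sum_{k\geq 0}e_kA_ka$ with $e_0=1$.

A silent field satisfies $\theta(gh)=\hat ge=0$, hence $\iota(gh)=0$. Moving $g$ to the right by commutators gives $\iota(g\,g_{i_1}\cdots g_{i_l}h)=0$ for all indices. So if $i\notin I$, then $x_i$ does not occur in $c$. But then $\gamma_i=1$, a contradiction.

\medskip
\emph{Step 3.} By the first two steps, every $\eta^{-1}(d_i)\circ e$ lies in $\KK$. The left shift by a Lie polynomial $L$ acts on these elements through a tangent derivation. The matrix with entries $(\eta L)^{-1}(d_i)\circ e$ therefore has rank at most $n+n'$ over $\KK$. Its larger minors vanish in $\cS$. Their constant terms are the corresponding minors of $(d_i(\eta L))$.
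\end{proof}

\section{A Plant with Two Outputs}\label{sec:two}

Consider a clock and a triple integrator, started at the origin:
\begin{equation}\label{eq:two}
\dot t=1,\quad \dot\lambda=\lambda_1,\quad\dot\lambda_1=\lambda_2,\quad\dot\lambda_2=u,\qquad
y_1=\lambda,\quad y_2=2t\lambda_1+t^2\lambda_2 .
\end{equation}
Let $c$ be its generating series. Let $e$ be the generating series of the same system with the fourth equation replaced by
\[
\dot\lambda_2=(1+w)\,u,\qquad w=\frac{t}{1-t\lambda}.
\]

\begin{theorem}\label{th:two}
The equation $c\fb d=e$ has a solution with $|d(\eta)|\le2^{|\eta|}|\eta|!$. Every solution $d$, convergent or not, has infinite order.
\end{theorem}

The realization \eqref{eq:two} is accessible, so Theorem~\ref{th:split} applies to the family $(1,y_1,y_2)$. Put $s=t\lambda$ and $\tau=t^2\lambda_1$. Then $\dot\tau=y_2$, so $\tau\in\cA$.

Give $x_0$ weight $1$ and $x_1$ weight $-3$. The states $t,\lambda,\lambda_1,\lambda_2$ have weights $1,-1,-2,-3$, and both outputs have weight $-1$. The weight of $\eta\circ c$ is therefore the number of letters $x_0'$ in $\eta$. It follows that $\cC$ and $\cA$ contain the homogeneous components of their elements, and that these have weight at least $0$.

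\begin{lemma}\label{le:weight}
If $a$ and $\lambda a$ both lie in $\cC$, then all nonzero components of $a$ have weight at least $2$.
\end{lemma}

\begin{proof}
Let $\cA_0$ be the part of $\cA$ of weight $0$. Its elements do not involve $\lambda_2$, so they are power series $F(s,\tau)$. By Theorem~\ref{th:split}(iii), taken in weight $-1$,
\[
\partial_0F=(\lambda+t\lambda_1)F_s+y_2F_\tau=\lambda F_1+y_2F_2,\qquad F_1,F_2\in\cA_0 .
\]
The coefficient of $\lambda_2$ gives $F_2=F_\tau$, and then $F_1=(1+\tau/s)F_s$. So $\cA_0$ is stable under $\partial_\tau$, under $(1+\tau/s)\partial_s$, and under their bracket $s^{-1}\partial_s$. Since $\tau\in\cA_0$, it is also stable under $\partial_s$. Hence $s$ divides $\partial_s^kF$ for all $k\ge1$, and $F$ depends on $\tau$ alone. In particular, no nonzero element of $\cA_0$ is divisible by $\lambda$.

Write $a=\sum a_\nu\phi^\nu$ with $a_\nu\in\cA$. The expansion of $\lambda a$ is unique, so $\lambda a_\nu\in\cA$. By the previous paragraph, $\lambda a_\nu$ has no component of weight $0$. Thus the weights of $a_\nu$ are at least $2$, while those of $\phi^\nu$ are at least $0$.
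\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Lemma~\ref{le:gain}, the equation to be solved is $d\circ c=1+w$. One has $w=\sum_{k\ge0}\xi_k$ with $\xi_k=ts^k$. Direct differentiation gives
\begin{gather*}
\dot\tau=y_2,\qquad\dot\xi_0=1,\qquad\dot\xi_1=\tau+2y_1\xi_0,\\
\dot\xi_k=y_1\big((k+1)\xi_{k-1}+k\tau\xi_{k-2}\big)\qquad(k\ge2).
\end{gather*}
Regard the right-hand sides as $A_0+y_1A_1+y_2A_2$, with derivations $A_j$ of the polynomial ring in independent variables $\tau,\xi_0,\xi_1,\dots$. By Lemma~\ref{le:largest}, $\xi_k=d_k\circ c$, where
\[
d_k(x'_{j_1}\cdots x'_{j_l})=(A_{j_l}\cdots A_{j_1}\xi_k)(0).
\]
Give $\tau$ degree $1$ and $\xi_k$ degree $k+1$. Each $A_j$ lowers the degree by one. In degree $r$, it multiplies the sum of the absolute values of the coefficients by at most $2r$. So $d_k$ is supported on words of length $k+1$, with coefficients at most $2^{k+1}(k+1)!$. The series $d_*=1+\sum_kd_k$ proves the first claim. Computing modulo $\tau$ also gives
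\begin{equation}\label{eq:coeff}
d_*\big((x_1')^{k}x_0'\big)=(k+1)!,\qquad d_*\big((x_1')^{k}x_0'(x_1')^{l}\big)=0\quad(l\ge1).
\end{equation}

Next let $f\circ c=0$, where every word of $f$ contains $x_0'$ at most once. Put $a_j=x_j'^{-1}(f)\circ c$. Then $f(\one)=0$ and $a_0+\lambda a_1+y_2a_2=0$. Applying $\partial_1$ gives $t^2a_2=0$, so $\lambda a_1=-a_0\in\cC$. The weights of $a_1$ are at most $1$, so Lemma~\ref{le:weight} gives $a_1=a_0=0$. Every left shift of $f$ thus satisfies the same hypothesis as $f$. All of them have zero constant term, so $f=0$.

Let $d$ be any solution. By homogeneity, the last paragraph applies to the part of $d-d_*$ on words with at most one $x_0'$. Hence $d$ satisfies \eqref{eq:coeff}. For the Lie polynomials $L_l=(\ad x_1')^lx_0'$ this gives
\[
d\big((x_1')^{k}L_l\big)=(k+l+1)!=\int_0^\infty r^{k}\,r^{l}\,r\exp(-r)\,dr .
\]
This is the Gram matrix of the linearly independent functions $r^k$, so its rank is infinite.
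\end{proof}

\rem Theorem~\ref{th:two} concerns series controllers, as in \cite{EV}. A controller with direct feedthrough could compute $w$ from $t$ and $y_1$. The plant of Section~\ref{sec:six} excludes this possibility too.

\section{Counter Machines and Monomial Games}\label{sec:game}

A \emph{two-counter machine} \cite{Mi} has finitely many states, among them an initial state $\sigma_0$ and two halting states $\sigma_{\rm acc}$ and $\sigma_{\rm rej}$. Each non-halting state $\sigma$ carries one of two instructions on a counter $n_i\in\mathbb N$, $i\in\{1,2\}$.
\begin{itemize}
\item An \emph{increment} adds one to $n_i$ and passes to $\sigma'$.
\item A \emph{test} subtracts one and passes to $\sigma'$ if $n_i>0$. It passes to $\sigma''$ if $n_i=0$.
\end{itemize}
The run on input $n$ starts at $(\sigma_0,n,0)$. Let $T(n)\le\infty$ be the number of distinct configurations in it.

\subsection{The Rules}

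Let $Z$ be the set of commuting variables consisting of $\lambda,\mu,\kappa_1,\kappa_2$ and the \emph{state variables}. The latter are the states $\sigma$, together with a new symbol $\hat\sigma$ for each test state. For a Laurent monomial $\alpha$ in $Z$, write $\alpha_\zeta$ for the exponent of $\zeta$ and $\alpha_\Sigma$ for the total exponent of the state variables. The unqualified word ``monomial'' implies nonnegative exponents.

A \emph{rule} is a pair $(\zeta,\Pi)$ of a variable and a finite set of Laurent monomials. A set $W'$ of monomials is \emph{closed} if for every $\alpha\in W'$ and every rule $(\zeta,\Pi)$ with $\zeta\mid\alpha$, some \emph{answer} $\pi\alpha/\zeta$, $\pi\in\Pi$, lies in $W'$. The rules are the following.
\begin{enumerate}
\item[(R1)] The rule $(\mu,\{1,\lambda^{-1}\})$.
\item[(R2)] For each $\zeta\ne\lambda,\mu$, the rule $(\zeta,\{1,\lambda^{-1},\dots,\lambda^{-4}\})$.
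\item[(R3)] For each $(j_1,j_2)\in\{1,2\}^2$, a rule $(\lambda,\Pi)$. Here $\Pi$ consists of $\mu^{-1}$, of $\kappa_i^{-j_i}\lambda^{-k}$ for $i=1,2$ and $0\le k<j_i$, and of $\sigma^{-1}\lambda^{-k}$ for every state variable $\sigma$ and $0\le k\le2$.
\item[(R4)] For each increment, the rule $(\sigma,\{1,\sigma'\kappa_i\lambda\})$. For each test, the rules $(\sigma,\{1,\sigma'(\kappa_i\lambda)^{-1},\hat\sigma\})$ and $(\hat\sigma,\{1,\sigma''\})$.
\item[(R5)] For each test, the rule $(\hat\sigma,\{1,\mu\kappa_{3-i}\})$. Also the rule $(\sigma_{\rm rej},\{1\})$.
\end{enumerate}

Let $W$ be the union of all closed sets. It is closed. It is also stable under products, since products of its elements form a closed set. Think of $\alpha_\lambda$ as a debt, and define the \emph{credit}
\[
\cred(\alpha)=\alpha_\mu+(\alpha_{\kappa_1}-1)_++(\alpha_{\kappa_2}-1)_+ .
\]
A monomial is \emph{solvent} if $\alpha_\lambda\le\cred(\alpha)$.

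\begin{lemma}\label{le:solvent}
A solvent monomial has a solvent answer of lower degree to every rule that applies to it. Every $\alpha\in W$ satisfies
\begin{equation}\label{eq:debt}
\alpha_\lambda\le\cred(\alpha)+3\alpha_\Sigma .
\end{equation}
In particular, a monomial with $\alpha_\Sigma=0$ lies in $W$ exactly when it is solvent.
\end{lemma}

\begin{proof}
In (R1) and (R2) the credit drops by at most one. Remove one factor $\lambda$ if there is one. In (R3) the credit is positive, so $\mu$ or some $\kappa_i^2$ divides $\alpha$. Remove $\mu\lambda$ in the first case, and $\kappa_i^{j_i}\lambda^{\min(j_i,\alpha_\lambda)}$ in the second. In (R4) and (R5) take $\pi=1$.

Suppose that $\alpha\in W$ violates \eqref{eq:debt}, with $\alpha_\lambda$ minimal. Then $\lambda\mid\alpha$. Apply (R3) with $j_i\neq\alpha_{\kappa_i}$ for both $i$. The three types of answer lower the right side of \eqref{eq:debt} by exactly $1$, $j_i$ and $3$. They lower the left side by at least one and by at most the same amount. This contradicts minimality.
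\end{proof}

\subsection{The Simulation}

Encode configurations by
\[
[\sigma,n_1,n_2]=\sigma\lambda\,(\kappa_1\lambda)^{n_1}(\kappa_2\lambda)^{n_2},\qquad w_n=[\sigma_0,n,0].
\]
The \emph{extended run} is the sequence of these monomials along the run, with $[\hat\sigma,n_1,n_2]$ inserted after each test that finds zero.

\begin{lemma}\label{le:run}
If the run on input $n$ does not reject, then its extended run together with the solvent monomials is closed. If it rejects, then $w_n\notin W$.
\end{lemma}

\begin{proof}
Let $\alpha$ be in a non-rejecting extended run. Rule (R1) does not apply. Since $\alpha_\lambda\le\cred(\alpha)+3$, rule (R2) has a solvent answer, obtained by removing as many factors $\lambda$ as allowed. The same holds for (R3), using the state variable of $\alpha$. Rule (R4) is answered by the next term of the extended run. For (R5), the monomial $\mu\kappa_{3-i}[\hat\sigma,n_1,n_2]/\hat\sigma$ has debt $n_1+n_2+1$ and credit $1+(n_i-1)_++n_{3-i}$. So it is solvent exactly when $n_i=0$, which holds on the extended run.

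Conversely, let $\alpha\in W$ be a term of an extended run. Deleting its state variable leaves an insolvent monomial, so $\pi=1$ is never available in (R4) or (R5). Thus the state is not $\sigma_{\rm rej}$. By the computation above, $[\hat\sigma,n_1,n_2]\in W$ forces $n_i=0$. The decrementing answer is a monomial only if $n_i>0$. Hence the only possible answer to (R4) is the next term. By induction, $w_n\in W$ implies that the run never rejects.
\end{proof}

Define the additive weight
\[
\omega(\alpha)=6\alpha_\Sigma+2\alpha_\mu+\alpha_{\kappa_1}+\alpha_{\kappa_2}-\alpha_\lambda .
\]
Every term of an extended run has weight $5$. By \eqref{eq:debt},
\begin{equation}\label{eq:omega}
\omega(\alpha)\ge3\alpha_\Sigma\ \text{ on }W,\qquad \omega(\alpha)\ge1\ \text{ on }W\setminus\{1\}.
\end{equation}
The next lemma shows that different answers to (R4) cannot interfere in weight at most $5$.

\begin{lemma}\label{le:interfere}
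Let $\pi\ne\pi'$ belong to the same rule in {\rm(R4)}, with $\pi\neq1$. If $\beta$ is a Laurent monomial with $\pi\beta\in W$ and $\pi'\beta\in W$, then $\omega(\pi\beta)\ge6$.
\end{lemma}

\begin{proof}
Note that $\omega(\pi)=6$. If $\pi'=1$, then $\beta\in W$ and $\omega(\beta)\ge0$. Otherwise $\{\pi,\pi'\}=\{\sigma'(\kappa_i\lambda)^{-1},\hat\sigma\}$, and $\beta$ is a monomial divisible by $\kappa_i$. If $\beta_\Sigma\ge1$, apply \eqref{eq:omega} to $\pi\beta$. If $\beta_\Sigma=0$, then (R5) applied to $\hat\sigma\beta$ shows that $\beta$ or $\mu\kappa_{3-i}\beta$ is solvent. Either case gives $\beta_\lambda\le\beta_\mu+\beta_{\kappa_1}+\beta_{\kappa_2}$, so $\omega(\beta)\ge0$.
\end{proof}

\section{A Plant with Six Outputs}\label{sec:six}

\subsection{The Plant}

Number the rules other than (R1) as $(\zeta_\rho,\Pi_\rho)$, $\rho=3,\dots,b$, and take new variables $p,\tau_1,\dots,\tau_b$. For each $\zeta\ne\mu$ choose one rule from (R2) or (R3) with variable $\zeta$. Call it \emph{basic}, and denote its number by $\bar\zeta$. For a basic rule, every $1/\pi$ is a monomial. Let $Q$ be a monomial in $Z$ such that $Q/\pi$ is a monomial for every $\pi$ in every rule. Put
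\[
P_\rho=Q\tau_\rho\quad(\rho\text{ not basic}),\qquad
P_{\bar\zeta}=\tau_{\bar\zeta}-Q\sum_{\rho\ne\bar\zeta,\ \zeta_\rho=\zeta}\tau_\rho .
\]
Then
\begin{equation}\label{eq:nabla}
\nabla:=\sum_{\zeta\neq\mu}\tau_{\bar\zeta}\frac{\partial}{\partial\zeta}=\sum_\rho P_\rho\frac{\partial}{\partial\zeta_\rho}.
\end{equation}
List the polynomials $P_\rho/\pi$, $\pi\in\Pi_\rho$, as $f_0,\dots,f_N$. They are linear forms in $\tau_3,\dots,\tau_b$. Let $M$ be their largest degree in $\lambda$, and set
\[
\Theta=\mu^M\sum_{k=0}^Nf_k\,\tau_1^k\tau_2^{N-k}.
\]
The plant, started at the origin, is
\begin{equation}\label{eq:six}
\begin{gathered}
\dot p=u,\qquad\dot\tau_1=p^3,\qquad\dot\tau_{j+1}=\tau_j\quad(1\le j<b),\\
\dot\mu=p^4,\qquad \dot\zeta=p^5\mu^M(\tau_1\tau_2)^N\tau_{\bar\zeta}\quad(\zeta\in Z\setminus\{\mu\}),\\
y=\big(p^3,\ p^4,\ p^4\lambda,\ p^5\tau_1^{N+1},\ p^5\tau_2^{N+1},\ p^5\Theta\big).
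\end{gathered}
\end{equation}
The equations are triangular, so the generating series $c$ is a vector of noncommutative polynomials with integer coefficients. The model $e_n$ is obtained by replacing the first equation with $\dot p=(1+w_n)u$.

\begin{theorem}\label{th:six}
For every two-counter machine and every $n$, the plant $c$ and the model $e_n$ have the following properties.
\begin{enumerate}[(i)]
\item If the run on input $n$ rejects, then no series controller and no state space controller matches $c$ to $e_n$.
\item If it does not reject, then $e_n=c\fb d$ for a locally convergent $d$. If in addition $T(n)<\infty$, then $d$ can be chosen with a finite-dimensional polynomial realization.
\item If a state space controller of order $k$ matches $c$ to $e_n$, then
\[
\binom{k+5}{5}\ge T(n).
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{le:gain}, matching means $\mathsf K[c]=1+w_n$ throughout.

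\subsection{Construction of the Controller}

\begin{proof}[Proof of Theorem~\ref{th:six}{\rm(ii)}]
Let $\Delta\le\infty$ be the supremum of the degrees in the extended run. Let $W_0$ consist of the extended run and the solvent monomials of degree at most $\Delta+1$. The answers given in Lemmas~\ref{le:solvent} and~\ref{le:run} show that $W_0$ is closed, and they raise the degree by at most $2$. The set $W_0$ contains $\mu\lambda$ and all variables in $Z\setminus\{\lambda\}$. It is finite if $T(n)<\infty$.

Let $\alpha\in W_0$. By (R1), $p^4\,\partial\alpha/\partial\mu$ equals $\alpha_\mu y_2\beta$ or $\alpha_\mu y_3\beta$ for some $\beta\in W_0$. By \eqref{eq:nabla} and the other rules,
\[
\nabla\alpha=\sum_k\varepsilon_kf_k\beta_k,\qquad \beta_k\in W_0,\quad \varepsilon_k\in\{0,\dots,\deg\alpha\}.
\]
The device of Burch and Kohn is the identity
\[
(\tau_1\tau_2)^N\mu^Mf_k=\tau_1^{N-k}\tau_2^{k}\,\Theta-\sum_{l\ne k}\mu^Mf_l\,\tau_1^{N+l-k}\tau_2^{N-l+k}.
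\]
Every term of the last sum is divisible by $\tau_1^{N+1}$ or by $\tau_2^{N+1}$. Hence
\[
p^5(\tau_1\tau_2)^N\mu^Mf_k=y_4B_{k4}+y_5B_{k5}+y_6B_{k6}.
\]
By the choice of $M$, the $B_{kj}$ are polynomials in $\mu\lambda$, the $\tau_i$, and the variables in $Z\setminus\{\lambda\}$. They do not depend on $\alpha$.

Since $\dot\alpha=p^4\,\partial\alpha/\partial\mu+p^5\mu^M(\tau_1\tau_2)^N\nabla\alpha$, the $\tau_i$ and the functions $\xi_\alpha=\alpha$, $\alpha\in W_0\setminus\{1\}$, satisfy a closed polynomial system that is affine in $y$. Let $A_0,\dots,A_6$ be its vector fields, viewed as derivations of the polynomial ring in independent variables $\tau_i,\xi_\alpha$. By Lemma~\ref{le:largest}, the series
\[
d(x'_{j_1}\cdots x'_{j_l})=\big(A_{j_l}\cdots A_{j_1}(1+\xi_{w_n})\big)(0)
\]
satisfies $d\circ c=1+w_n$. If $W_0$ is finite, this is a finite-dimensional polynomial realization.

For convergence, give $\tau_i$ degree $1$ and $\xi_\alpha$ degree $\deg\alpha$. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. There is $C\geq 1$ such that
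\[
\deg A_jF\le\deg F+C,\qquad\|A_jF\|\le C\,(\deg F)\,\|F\|
\]
for every variable $F$. By the Leibniz rule, these bounds hold for every polynomial $F$. Therefore $|d(\eta)|\le2\big(C(C+\deg w_n)\big)^{|\eta|}|\eta|!$.
\end{proof}

\subsection{Recovering the Rules from an Arbitrary Controller}

The vector fields of \eqref{eq:six} are $g_1=\partial/\partial p$ and $g_0=D_0+p^3D_3+p^4D_4+p^5D_5$, where
\[
D_0=\sum_{j<b}\tau_j\frac{\partial}{\partial\tau_{j+1}},\quad D_3=\frac{\partial}{\partial\tau_1},\quad D_4=\frac{\partial}{\partial\mu},\quad D_5=\mu^M(\tau_1\tau_2)^N\nabla .
\]
The module of polynomial combinations of brackets of $g_0$ and $g_1$ is a Lie algebra. It contains $(\ad g_1)^jg_0$ for $j=5,4,3,0$, hence all four $D_j$. Brackets of $D_3$ with $D_0$ give every $\partial/\partial\tau_j$, and brackets of these with $D_5$ give $\mu^M\partial/\partial\zeta$. Brackets with $D_4$ then give $\partial/\partial\zeta$. So the realization is accessible.

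Apply Theorem~\ref{th:split} to the countable family of \emph{all monomials} $y^\nu$ in the six outputs. From now on $\cC$, $\cA$ and invariance refer to this family. Put $\mathcal R=\re[[\tau,Z,\phi]]$. Elements of $\cA$ do not involve $p$, so $\cC\subseteq\mathcal R$. A bar denotes the substitution $\tau_1=\dots=\tau_b=0$.

\begin{lemma}\label{le:rules}
For every rule $(\zeta,\Pi)$ there is an operator $\cE$ with the following properties. It is a Laurent monomial in $Z$ times a continuous derivation of $\re[[Z,\phi]]$. It restricts to $\partial/\partial\zeta$ on $\re[[Z]]$. Every invariant subspace $\cB$ satisfies
\[
\cE\,\overline\cB\subseteq\sum_{\pi\in\Pi}\pi^{-1}\,\overline\cB .
\]
\end{lemma}

\begin{proof}
The expansion $\partial_0a=\sum_jp^j\cD_ja$ defines continuous derivations $\cD_j$ of $\mathcal R$, extending the $D_j$. A product of two or more outputs is divisible by $p^6$. Comparing coefficients of $p^0,p^3,p^4,p^5$ in the definition of invariance gives
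\begin{gather*}
\cD_0\cB\subseteq\cB,\qquad\cD_3\cB\subseteq\cB,\qquad\cD_4\cB\subseteq\cB+\lambda\cB,\\
\cD_5\cB\subseteq\tau_1^{N+1}\cB+\tau_2^{N+1}\cB+\Theta\cB .
\end{gather*}
The derivation $\cD_4$ kills all $\tau_j$. It descends to $\re[[Z,\phi]]$ and settles (R1).

Put $\cT_1=\cD_3$ and $\cT_{j+1}=[\cT_j,\cD_0]$. Then $\cT_j$ extends $\partial/\partial\tau_j$ and preserves $\cB$. The derivation
\[
\cG=(N!)^{-2}(\ad\cT_1)^N(\ad\cT_2)^N\cD_5
\]
extends $\mu^M\nabla$. For $a\in\cB$, the element $\cG a$ is a linear combination of terms $\cT_1^i\cT_2^j\cD_5a'$ with $i,j\le N$ and $a'\in\cB$. Under $\cT_1^i\cT_2^j$, multiples of $\tau_1^{N+1}$ or $\tau_2^{N+1}$ stay in the ideal $(\tau_1,\tau_2)$. Moreover $\cT_1$ and $\cT_2$ kill $\mu^Mf_k$. The Leibniz rule therefore gives
\[
\cG a\equiv\mu^M\sum_kf_ka_k\pmod{\tau_1,\tau_2},\qquad a_k\in\cB .
\]
For $\rho\ge3$, the derivation $\cG_\rho=[\cT_\rho,\cG]$ kills all $\tau_j$, so it descends. The $f_k$ are linear in $\tau_3,\dots,\tau_b$. Hence $\overline{\cG\cT_\rho a}=0$, and
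\[
\cG_\rho\,\bar a=\mu^M\sum_k\frac{\partial f_k}{\partial\tau_\rho}\,\bar a_k,
\]
with the same $a_k$ for all $\rho$.

For the basic rule with variable $\zeta$, take $\cE=\mu^{-M}\cG_{\bar\zeta}$. For another rule $\rho$ with that variable, take $\cE=\mu^{-M}(\cG_{\bar\zeta}+Q^{-1}\cG_\rho)$. Both restrict to $\partial/\partial\zeta$. The corresponding operator $\partial/\partial\tau_{\bar\zeta}$, or $\partial/\partial\tau_{\bar\zeta}+Q^{-1}\partial/\partial\tau_\rho$, sends the polynomial $P$ of that rule to $1$ and all the others to $0$. This gives the stated inclusion.
\end{proof}

Say that a series in $Z$ and $\phi$ is \emph{supported in $W$} if all its monomials $\alpha\phi^\nu$ have $\alpha\in W$.

\begin{lemma}\label{le:support}
Every element of $\overline\cC$ is supported in $W$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:split}(iii), Lemma~\ref{le:rules} applies to $\cA$. On $\overline\cA\subseteq\re[[Z]]$ the operator $\cE$ is $\partial/\partial\zeta$. So the monomials occurring in elements of $\overline\cA$ form a closed set, and they lie in $W$. Now use Theorem~\ref{th:split}(ii).
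\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:six}{\rm(i)} and {\rm(iii)}]
For a matching series controller, $w_n\in\cC$. For a matching state space controller with state $\xi\in\cS^k$ driven by $c$, let
\[
\cB=\{F(\xi):F\in\re[[\xi_1,\dots,\xi_k]]\}.
\]
Expanding $A(\xi,y)$ in powers of $y$ shows that $\cB$ is invariant, so $\cB\subseteq\cC$. Setting $p=0$ in $1+w_n=B(\xi,y)$ gives $w_n\in\cB$. In both cases Lemma~\ref{le:support} gives $w_n\in W$. Lemma~\ref{le:run} now proves (i), and it shows that the whole extended run lies in $W$.

For (iii), extend $\omega$ by giving the $\phi_i$ weight zero. The claim is that for every term $\alpha$ of the extended run, $\overline\cB$ contains an element $\alpha+r$ in which all monomials of $r$ have weight at least $6$. For $w_n$, take $r=0$.

Suppose that this holds for $\alpha$. Let the next term be $\pi\alpha/\zeta$, for a rule $(\zeta,\Pi)$ in (R4). By Lemma~\ref{le:rules},
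\begin{equation}\label{eq:step}
\alpha/\zeta+\cE r=\sum_{\pi'\in\Pi}a_{\pi'}/\pi',\qquad a_{\pi'}\in\overline\cB .
\end{equation}
Call $\beta\phi^\nu$ \emph{critical} if $\pi\beta\in W$ and $\omega(\pi\beta)\le5$. By Lemma~\ref{le:interfere}, no critical term occurs in $a/\pi'$ when $\pi'\ne\pi$ and $a$ is supported in $W$.

No critical term occurs in $\cE r$ either. By continuity it suffices to examine one monomial $\delta\phi^\nu$ of $r$. Here $\delta\in W$ and $\omega(\delta)\ge6$. Since $\phi^\nu\in\cC$, Lemma~\ref{le:rules} gives
\[
\cE(\delta\phi^\nu)=\frac{\partial\delta}{\partial\zeta}\,\phi^\nu+\sum_{\pi'\in\Pi}\delta\,b_{\pi'}/\pi',\qquad b_{\pi'}\in\overline\cC .
\]
The first term is not critical, because $\omega(\pi\delta/\zeta)=\omega(\delta)\ge6$. Each $\delta b_{\pi'}$ is supported in $W$ and has weights at least $6$. The support excludes critical terms for $\pi'\neq\pi$, and the weights exclude them for $\pi'=\pi$.

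Comparing critical terms in \eqref{eq:step} shows that the part of $a_\pi$ of weight at most $5$ is exactly $\pi\alpha/\zeta$. This proves the claim.

Finally, set $\phi=0$ and discard all monomials of weight at least $6$. The image of $\overline\cB$ contains at least $T(n)$ distinct monomials. Each $\xi_i$ is proper, so by Lemma~\ref{le:support} and \eqref{eq:omega} its image has weights at least $1$. The image of $\overline\cB$ is therefore spanned by the $\binom{k+5}{5}$ monomials of degree at most $5$ in $\xi$.
\end{proof}

\subsection{Undecidability}

\begin{corollary}\label{co:undec}
There are a polynomial plant $c$, with one input and six outputs, and a computable sequence of polynomial state space models of the same state dimension, with the following properties.
\begin{enumerate}[(i)]
\item Fix any class of series or state space controllers that contains all series controllers with a finite-dimensional polynomial realization. No algorithm decides whether a member of the class matches $c$ to a given model. In particular, membership in the orbit of $c$ is undecidable, for formal and for locally convergent feedback.
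\item Some models are matched by a locally convergent series and by no controller of finite order. Even when a locally convergent matching series is promised to exist, no algorithm decides whether a controller of finite order exists.
\item No computable function of the model bounds the least order of a matching controller in all cases where that order is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Two-counter machines simulate every program, provided that the input $l$ is coded as $2^l$ \cite[Ch.~14]{Mi}. Take a machine that, on input $2^l$, simulates the $l$-th Turing machine on the empty tape while counting its steps. It accepts if that machine halts with output $0$, and rejects if it halts with any other output. Otherwise it runs forever, and the step count ensures that $T(2^l)=\infty$. Use the models $e_{2^l}$.

The sets of accepting and rejecting indices are recursively inseparable. By Theorem~\ref{th:six}(i) and (ii), the set of indices matched by the given class separates them. This proves (i).

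For (ii), restrict to Turing machines modified so as to output $0$ whenever they halt. All the corresponding models are matched by locally convergent series. By Theorem~\ref{th:six}(ii) and (iii), a controller of finite order exists exactly when the machine halts.

A halting run repeats no configuration. By Theorem~\ref{th:six}(iii), a computable bound as in (iii) would bound the lengths of these runs, and so decide the halting problem.
\end{proof}

\rem With a second input and a seventh output, the models can be noncommutative polynomials as well. Take the plant $(c,x_2)$ and the model $(c,x_2(1+w_n))$. If $d\circ c=1+w_n$, then $(1,d)$ matches them. Conversely, the second gain of any matching controller must equal $1+w_n$. Deleting all words that contain $x_2$ turns this into the equation $\mathsf K[c]=1+w_n$, with no increase in order. Theorem~\ref{th:six} and Corollary~\ref{co:undec} therefore carry over.

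\rem Theorems~\ref{th:one} and~\ref{th:two} show that two is the least number of outputs for which series controllers of finite order do not suffice. The number six in Corollary~\ref{co:undec} is not claimed to be minimal. Decidability for fewer outputs is not settled here.

\end{document}
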